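\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title[Long-time behavior of FedCBO]{Long-time Behavior of FedCBO: Weak Consensus Drift, Optimal Accuracy, and Recovery from Arbitrary Initial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
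FedCBO is an interacting particle system for clustered federated learning, introduced by Carrillo, Garc\'ia Trillos, Li and Zhu. They showed that its mean-field limit comes close to the global minimizers of the cluster losses at some time, provided that the consensus drift dominates the gradient drift. We replace this requirement by a sharp one, and we show that the system stays near the minimizers forever when these are isolated critical points. For nondegenerate minimizers and small noise, the long-time mean squared error is $O(e^{-2\alpha\Gamma})$, where $\alpha$ is the inverse temperature and $\Gamma$ is the loss gap between clusters; this order is optimal. We then study the finite system directly. If moreover the dimension is at least two and the losses are strongly convex at infinity and have no common critical point, then $O(\log(1/\varepsilon))$ agents reach and keep mean squared error $\varepsilon$ from every initial configuration. The interaction between different clusters causes both the residual error and the escape from local minima.
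\end{abstract}

\maketitle

\section{Introduction}

In federated learning, many devices train models together while their data stay on the devices \cite{McM}. If the devices fall into groups with different data distributions, each group needs its own model. Clustered federated learning formalizes this situation. Each of $N$ agents belongs to one of $K$ hidden clusters, cluster $k$ has a non-convex loss $L_k:\R^d\to\R$, and the agents must find the global minimizers $\theta_1^*,\dots,\theta_K^*$ without being told who belongs to which cluster.

Carrillo, Garc\'ia Trillos, Li and Zhu \cite{Fed} approach the problem through consensus-based optimization (CBO). In their system, FedCBO, an agent of cluster $k$ averages the positions of \emph{all} agents with weights $e^{-\alpha L_k}$. It drifts toward this average at rate $\lambda_1$, follows $-\nabla L_k$ at rate $\lambda_2$, and is perturbed by two noises of intensities $\sigma_1,\sigma_2$. Their convergence theorem \cite[Theorem 2.3]{Fed} concerns the mean-field limit. It assumes that the initial law of cluster $k$ has $\theta_k^*$ in its support and that
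\begin{equation}\label{eq:old}
2\lambda_1>2\lambda_2M+d\sigma_1^2+d\sigma_2^2M^2,
\end{equation}
where $M$ is the Lipschitz constant of the gradients. It concludes that for $\alpha>\alpha_0(\varepsilon)$ the mean squared error decays exponentially until it first reaches $\varepsilon$. The threshold $\alpha_0(\varepsilon)$ given by the proof grows at least like $1/\varepsilon$.

The authors of \cite{Fed} note that \eqref{eq:old} is unwelcome in applications, because a strong consensus drift requires frequent communication. They also list as open the behavior of the system after the level $\varepsilon$ is reached, and a direct analysis of the finite system. This paper addresses these three points.

\subsection{Contributions and related works}

\subsubsection{Contributions} We keep the dynamics of \cite{Fed} unchanged and prove the following.

\textbf{(1)} Condition \eqref{eq:old} can be replaced by a condition near the minimizers and near infinity only. For smooth losses that have bounded gradients or are convex at infinity, it suffices that
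\begin{equation}\label{eq:new}
2\lambda_1>d\sigma_1^2+\big(d\sigma_2^2M^2-2\lambda_2M\big)_+ ,
\end{equation}
and this is sharp up to the case of equality. Thus $\lambda_1/\lambda_2$ may be arbitrarily small, however non-convex the losses are. If the minimizers are isolated critical points, the error bound holds for all times (Theorem \ref{thm:mf} and Proposition \ref{prop:range}).

\textbf{(2)} For nondegenerate minimizers and small noise, the long-time error is $O(e^{-2\alpha\Gamma})$, with a matching lower bound (Theorem \ref{thm:acc}). Accuracy $\varepsilon$ therefore corresponds to $\alpha=\frac1{2\Gamma}\log\frac1\varepsilon+O(1)$.

\textbf{(3)} For losses that are also strongly convex at infinity, the finite system attains this accuracy with $N=O(\log(1/\varepsilon))$ agents. If $d\ge2$ and the losses have no common critical point, it does so for all large times and from every initial configuration, including one in which each cluster has collapsed onto a wrong local minimizer (Theorem \ref{thm:N}). The corresponding statement for a single loss is false.

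\subsubsection{Related work in clustered federated learning}
The methods of \cite{IFCA,Sat} estimate the partition explicitly, by comparing losses or gradients. FedCBO avoids this step, as does its bilevel variant \cite{CB2O}, which is designed to resist malicious agents. Our results concern the continuous-time model behind FedCBO, and \cite{Fed} is the closest earlier work.

\subsubsection{Related work in consensus-based optimization}
CBO was introduced in \cite{PTTM} and first analyzed in \cite{CCTT}. The finite-horizon theory of \cite{FKR} was extended to gradient drifts in \cite{Rie,Fed,Prox}. For non-convex losses, these three papers assume a condition like \eqref{eq:old}. In \cite{Prox} the term containing $\lambda_2$ gets a favorable sign only for strongly convex objectives.

For a single loss, results on an infinite time horizon are known for several modified models \cite{HKS,BDP,CLS,FHKM}. For example, \cite{BDP} uses a noise that does not vanish at consensus and obtains a distance $O(\alpha^{-1/2})$ from the minimizer. Uniform-in-time propagation of chaos and concentration for the original model with small noise are proved in \cite{GHKV}. Finite systems are treated in \cite{HJK,BRV,HHK,BFMR}, under assumptions on the initial law or on visits to a neighborhood of the minimizer. At the mean-field level, the support assumption is relaxed in \cite{FS}. To our knowledge, none of the statements (1)--(3) was known.

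We borrow several ideas. The combination of a Laplace estimate, a lower bound on the mass near the minimizer and a continuity argument comes from \cite{FKR}. Lemma \ref{lem:U} uses a concave function of the distance, as in \cite{Ebe}. Lemma \ref{lem:bar} combines the mollifier estimate of \cite{FKR,Rie} with a moving barrier of Krylov--Safonov type \cite{KS}. Differences of two agents are studied in \cite{HJK}, and state-dependent noise is used to leave local minima in \cite{DGLT}. The weight function in Section \ref{sec:final} is that of \cite{HM}. The main new steps are Proposition \ref{prop:diss} and the escape argument of Section \ref{sec:escape}.

\subsection{Notation}
We write $B_r(z)$ for the open Euclidean ball, $B^k_r:=B_r(\theta_k^*)$, and $\mathcal P_2$ for the probability measures on $\R^d$ with finite second moment. When $k$ is fixed, $x$ stands for $\theta-\theta_k^*$. The positive constants $c,C,\alpha_0$ may change from line to line. They may depend on $d$, $K$, the losses, the parameters $\lambda_j,\sigma_j$, the number $w$ below and other quantities fixed in a statement. They never depend on $\alpha$, $N$ or $t$.

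\subsection{Organization of the paper}
Section \ref{sec:model} states the model and the results. Sections \ref{sec:mf}, \ref{sec:acc} and \ref{sec:N} prove Theorems \ref{thm:mf}, \ref{thm:acc} and \ref{thm:N}, respectively. Section \ref{sec:concl} lists open questions. The appendices contain the auxiliary estimates.

\section{FedCBO with $K$ Clusters}\label{sec:model}

\subsection{Model formulation}
Fix $K\ge2$, parameters $\lambda_1,\lambda_2,\sigma_1,\sigma_2,w>0$, and $\alpha\ge1$. A \emph{state} consists of measures $\rho^1,\dots,\rho^K\in\mathcal P_2$ and weights $w_k\ge w$ with $\sum_kw_k=1$. For a state we set $\rho:=\sum_kw_k\rho^k$ and
\[
m^k:=\frac{\int\theta\, e^{-\alpha L_k}\,d\rho}{\int e^{-\alpha L_k}\,d\rho},\qquad
\V_k:=\frac12\int|\theta-\theta_k^*|^2\,d\rho^k,\qquad \V:=\sum_{k}\V_k .
\]
The \emph{particle system} is
\begin{equation}\label{eq:sde}
\begin{aligned}
d\theta_t^{k,i}={}&-\lambda_1(\theta_t^{k,i}-m_t^k)\,dt-\lambda_2\nabla L_k(\theta_t^{k,i})\,dt\\
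&+\sigma_1|\theta_t^{k,i}-m_t^k|\,dB_t^{k,i}+\sigma_2|\nabla L_k(\theta_t^{k,i})|\,d\widetilde B_t^{k,i},\qquad 1\le i\le N_k .
\end{aligned}
\end{equation}
Here the $d$-dimensional Brownian motions are independent, $\rho_t^k$ is the empirical measure of cluster $k$, $N=\sum_kN_k$ and $w_k=N_k/N$. Under Assumption \ref{as:1} below, the coefficients are locally Lipschitz with linear growth. Hence \eqref{eq:sde} defines a strong Markov process for all times.

The \emph{mean-field system} consists of one equation \eqref{eq:sde} for each $k$, with fixed weights and with $\rho_t^k$ the law of its solution $\theta^k_t$. Solutions are required to satisfy $\E\sup_{s\le t}|\theta_s^k|^2<\infty$ for all $t$, so $t\mapsto m_t^k$ is continuous. Well-posedness is proved in \cite[Theorem 2.1]{Fed} for the losses considered there. Our mean-field results hold for every solution.

For $m\in\R^d$, the generator of one agent of cluster $k$ is $\A_k^m:=b\cdot\nabla+\frac a2\Delta$, where
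\[
b:=-\lambda_1(\theta-m)-\lambda_2\nabla L_k(\theta),\qquad a:=\sigma_1^2|\theta-m|^2+\sigma_2^2|\nabla L_k(\theta)|^2 .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Lambda}
|b|\le\Lambda\sqrt a,\qquad \Lambda^2:=\lambda_1^2/\sigma_1^2+\lambda_2^2/\sigma_2^2 .
\end{equation}
All test functions $f$ used below have bounded Hessians. For both systems, It\^o's formula then gives
\[
\frac d{dt}\E\int f\,d\rho_t^k=\E\int\big(\partial_t+\A_k^{m_t^k}\big)f\,d\rho_t^k .
\]

\subsection{Main theoretical results}
Adding a constant to a loss does not change the dynamics, so we normalize all minima to zero.

\begin{assumption}\label{as:1}
Each $\nabla L_k$ is $M$-Lipschitz, $L_k(\theta_k^*)=0$, and for all $r>0$
\[
g(r):=\min_k\ \inf_{|\theta-\theta_k^*|\ge r}L_k(\theta)>0 .
\]
\end{assumption}

\begin{assumption}\label{as:2}
There is $c_0>0$ such that, for each $k$,
\[
D_k(\theta):=2\lambda_1|x|^2+2\lambda_2\,x\cdot\nabla L_k(\theta)-d\sigma_1^2|x|^2-d\sigma_2^2|\nabla L_k(\theta)|^2\ \ge\ c_0|x|^2
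\]
whenever $|x|=|\theta-\theta_k^*|$ is sufficiently small or sufficiently large.
\end{assumption}

Assumption \ref{as:1} follows from Assumptions 1 and 2 of \cite{Fed}, and Assumption \ref{as:2} follows from \eqref{eq:old}. The other growth conditions of \cite{Fed} are not imposed here.

\begin{theorem}[Long-time concentration of the mean-field system]\label{thm:mf}
Let Assumptions \ref{as:1} and \ref{as:2} hold. There are $C,\gamma>0$ with the following property. Let $\rho_0^k\in\mathcal P_2$ satisfy $\theta_k^*\in\operatorname{supp}\rho_0^k$ for all $k$, and let $\varepsilon>0$. Then there are $c,\alpha_0>0$ such that for $\alpha\ge\alpha_0$
\begin{equation}\label{eq:mf}
\V(t)\le Ce^{-\gamma t}\V(0)+\varepsilon
\end{equation}
for $0\le t\le c\alpha$. If each $\theta_k^*$ is an isolated critical point of $L_k$, then \eqref{eq:mf} holds for all $t\ge0$.
\end{theorem}

Under \eqref{eq:old}, the proof also returns the explicit rate and time horizon of \cite[Theorem 2.3]{Fed}; see Remark \ref{rem:old}. The next statement identifies the admissible parameters.

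\begin{proposition}[Range of parameters]\label{prop:range}
Let Assumption \ref{as:1} hold. Suppose that each $L_k$ is $\mathcal C^2$, and that either $\nabla L_k$ is bounded or $\nabla^2L_k\succeq0$ outside a ball. Then \eqref{eq:new} implies Assumption \ref{as:2}.

If the reverse strict inequality holds in \eqref{eq:new}, there is a quadratic loss $L_1$ satisfying Assumption \ref{as:1} for which the variance of the mean-field law $\rho_t^1$ is nondecreasing in $t$, for every $\alpha$.
\end{proposition}

To determine the size of the error we need a further assumption.

\begin{assumption}\label{as:3}
The minimizers $\theta_k^*$ are distinct. There is $\mu>0$ such that each $L_k$ is $\mathcal C^2$ with $\nabla^2L_k\succeq\mu I$ near $\theta_k^*$, and
\[
dM\sigma_1^2<\mu\lambda_1,\qquad dM\sigma_2^2<2\lambda_2 .
\]
\end{assumption}

These noise bounds imply \eqref{eq:new}. They do not involve $\alpha$, and they do not compare $\lambda_1$ with $\lambda_2$. Define the loss gap between clusters by
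\[
\Gamma:=\min_{k\ne l}L_k(\theta_l^*)>0 .
\]

\begin{theorem}[Optimal accuracy]\label{thm:acc}
Let Assumptions \ref{as:1}--\ref{as:3} hold.
\begin{enumerate}
\item[(a)] Fix $\rho_0^k\in\mathcal P_2$ with $\theta_k^*\in\operatorname{supp}\rho_0^k$. There are $c,C,\alpha_0$ such that for $\alpha\ge\alpha_0$ the mean-field system satisfies
\[
\V(t)\le C\big(e^{-ct}+e^{-2\alpha\Gamma}\big)\qquad\text{for all }t\ge0 .
\]
\item[(b)] Suppose that for some $k$ exactly one $l$ satisfies $L_k(\theta_l^*)=\Gamma$; this always holds if $K=2$. There are $c,\alpha_0$ such that for $\alpha\ge\alpha_0$ the mean-field system and the particle system, started from any state, satisfy
\[
\E\V(t)\ge c\,e^{-2\alpha\Gamma}\qquad\text{for all }t\ge1 .
\]
\end{enumerate}
\end{theorem}

For the particle system we assume confinement of the kind provided by weight decay. The losses may have arbitrarily many local minima in a bounded region.

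\begin{assumption}\label{as:4}
Each $L_k$ is $\mathcal C^2$ on $\R^d$, and $\nabla^2L_k\succeq\mu I$ outside a ball, with $\mu$ as in Assumption \ref{as:3}.
\end{assumption}

\begin{theorem}[Finitely many agents]\label{thm:N}
Let Assumptions \ref{as:1}, \ref{as:3} and \ref{as:4} hold, and consider the particle system.
\begin{enumerate}
\item[(a)] Fix $\bar\rho^k\in\mathcal P_2$ with $\theta_k^*\in\operatorname{supp}\bar\rho^k$, and let the $\theta_0^{k,i}\sim\bar\rho^k$ be independent. There are $c,C,\alpha_0$ such that for $\alpha\ge\alpha_0$, $N\ge C\alpha$ and $0\le t\le e^{cN}$,
\begin{equation}\label{eq:Na}
\E\V(t)\le C\big(e^{-ct}+e^{-2\alpha\Gamma}\big).
\end{equation}
\item[(b)] Suppose that $d\ge2$ and that no point is critical for all of $L_1,\dots,L_K$. There are $c,C,\alpha_0$ such that for $\alpha\ge\alpha_0$, $C\alpha\le N\le e^{c\alpha}$, \emph{every} initial configuration and \emph{all} $t\ge0$,
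\begin{equation}\label{eq:Nb}
\E\V(t)\le C\big(1+\V(0)\big)\exp\big(-e^{-C\alpha}t\big)+Ce^{-2\alpha\Gamma}.
\end{equation}
In this setting, after adjusting the constants, \eqref{eq:Na} holds for all $t\ge0$ for the initial data of (a).
\end{enumerate}
\end{theorem}

\begin{remark}
To obtain $\E\V(t)\le\varepsilon$, take $\alpha=\frac1{2\Gamma}\log\frac1\varepsilon+C$ and $N$ of order $\log\frac1\varepsilon$. The time needed is $O(\log\frac1\varepsilon)$ in (a) and polynomial in $1/\varepsilon$ in (b). The constants, which we do not track, can be very large in terms of $d$ and $\lambda_2/\sigma_1^2$.

The hypothesis on critical points in (b) is necessary, since agents that all start at a common critical point never move. For the same reason, (b) fails for a single loss that has a non-global critical point.
\end{remark}

\section{Large time behavior of the mean-field system}\label{sec:mf}

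We first confine the consensus points.

\begin{proposition}\label{prop:conf}
In the setting of Theorem \ref{thm:mf}, let $\delta\in(0,1]$ and let $r>0$ satisfy $Mr^2\le g(\delta/2)$. There are $c,\alpha_0$ such that for $\alpha\ge\alpha_0$ we have $\max_k|m_t^k-\theta_k^*|<\delta$ for $t\le c\alpha$.

If no $L_k$ has a critical point with $0<|\theta-\theta_k^*|\le2\delta$, then this holds for all $t\ge0$. In that case there is also $p>0$, independent of $\alpha$, with $\rho_t^k(B_r^k)\ge p$ for all $k$ and $t$.
\end{proposition}

\begin{proof}
Let $\tau$ be the first time at which $\max_k|m_t^k-\theta_k^*|\ge\delta$. Lemma \ref{lem:U} and Gr\"onwall's inequality give
\begin{equation}\label{eq:gron}
\V(t)\le Ce^{-\gamma t}\V(0)+C\delta^2\qquad(t\le\tau),
\end{equation}
where $C,\gamma$ depend neither on $\delta$ nor on the initial data. In particular, the first and second moments of $\rho_t$ are bounded for $t\le\tau$, uniformly in $\alpha$.

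We have $L_k\le g(\delta/2)/2$ on $B_r^k$ and $L_k\ge g(\delta/2)$ outside $B_{\delta/2}^k$. Splitting the integral that defines $m^k_t$ therefore yields
\begin{equation}\label{eq:lap}
|m_t^k-\theta_k^*|\le\frac\delta2+\frac{e^{-\alpha g(\delta/2)/2}}{\rho_t(B_r^k)}\int|x|\,d\rho_t
\le\frac\delta2+\frac{Ce^{-\alpha g(\delta/2)/2}}{\rho_t^k(B_r^k)}\qquad(t\le\tau).
\end{equation}
Lemma \ref{lem:bar}(b) with constant radius $r$, together with the support assumption, gives $p_0,q>0$ such that
\begin{equation}\label{eq:mass}
\rho_t^k(B_r^k)\ge\int\psi\,d\rho_t^k\ge p_0e^{-qt}\qquad(t\le\tau).
\end{equation}
Set $c:=g(\delta/2)/(4q)$. If $\tau\le c\alpha$ and $\alpha$ is large, then \eqref{eq:lap} and \eqref{eq:mass} give $|m_\tau^k-\theta_k^*|<\delta$ for all $k$. This contradicts the definition of $\tau$ and proves the first claim.

For the second claim, choose $R\ge r$, independent of $\alpha$, with $\rho_t^k(B_R^k)\ge1/2$ for $t\le\tau$. Apply Lemma \ref{lem:bar}(b) with a radius that decreases from $2R$ to $r$, and call its constant $q'$. For $1\le t\le\tau$,
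\[
\rho_t^k(B_r^k)\ge\int\psi(1,\cdot)\,d\rho_t^k\ge e^{-q'}\int\psi(0,\cdot)\,d\rho_{t-1}^k\ge\tfrac12(\tfrac34)^3e^{-q'} .
\]
Using \eqref{eq:mass} for $t\le1$, we find $p>0$ with $\rho_t^k(B_r^k)\ge p$ for all $t\le\tau$. For large $\alpha$, \eqref{eq:lap} now rules out $\tau<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mf}]
Choose $\delta$ so that $C\delta^2\le\varepsilon$ in \eqref{eq:gron}. If the minimizers are isolated critical points, decrease $\delta$ until the hypothesis of the second part of Proposition \ref{prop:conf} holds. That proposition and \eqref{eq:gron} give the result.
\end{proof}

\begin{remark}\label{rem:old}
Suppose that \eqref{eq:old} holds, and let $\gamma_0$ be the difference of its two sides. Then $D_k\ge\gamma_0|x|^2$ everywhere, so Lemma \ref{lem:U} holds with $U_k=|x|^2$ and any $\gamma<\gamma_0$. We get $\V'\le-\gamma\V+C\delta^2$ on $[0,c\alpha]$. For any $\gamma'<\gamma$ and small $\delta$, it follows that $\V'\le-\gamma'\V$ while $\V\ge\varepsilon$. For large $\alpha$, this is the conclusion of \cite[Theorem 2.3]{Fed}.
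\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:range}]
Let $f(h):=2\lambda_1+2\lambda_2h-d\sigma_1^2-d\sigma_2^2h^2$. Condition \eqref{eq:new} says that $f(0)>0$ and $f(M)>0$. By concavity, $f$ then has a positive minimum on $[0,M]$.

Both as $x\to0$ and as $|x|\to\infty$, we can write $\nabla L_k(\theta)=H(x)x+o(|x|)$ with $H(x)$ symmetric and $0\preceq H(x)\preceq MI$. Near zero take $H=\nabla^2L_k(\theta_k^*)$. Near infinity take $H=0$ if the gradient is bounded. Otherwise, let $H(x)$ be the integral of $\nabla^2L_k(\theta_k^*+sx)$ over those $s\in[0,1]$ for which $\theta_k^*+sx$ lies outside the ball. In each case $D_k=x\cdot f(H(x))x+o(|x|^2)$, which proves Assumption \ref{as:2}.

If the reverse strict inequality holds, choose $h\in(0,M]$ with $f(h)<0$ and let $L_1=\frac h2|\theta-\theta_1^*|^2$. The variance $v(t)$ of $\rho^1_t$ satisfies
\[
v'=-2(\lambda_1+\lambda_2h)v+d\int\big(\sigma_1^2|\theta-m_t^1|^2+\sigma_2^2h^2|\theta-\theta_1^*|^2\big)\,d\rho_t^1\ge-f(h)v\ge0 .\qedhere
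\]
\end{proof}

\section{Optimal accuracy}\label{sec:acc}

\subsection{A dissipation inequality}
Let Assumptions \ref{as:1}--\ref{as:3} hold. Fix $R_0\in(0,1]$ such that $\nabla^2L_k\succeq\mu I$ on a neighborhood of the closure of $B_{R_0}^k$, and $|\theta_k^*-\theta_l^*|\ge2R_0$ for $k\ne l$. Put $g_0:=g(R_0)\le\Gamma$. Fix a concave nondecreasing $\varphi\in\mathcal C^2([0,\infty))$ that equals the identity on $[0,g_0/4]$ and is constant on $[g_0/2,\infty)$. Then $\varphi(L_k)$ is $\mathcal C^2$ and is constant outside $B_{R_0}^k$.

Call a state \emph{$p$-good} if, for every $k$,
\[
m^k\in B^k_{R_0}\qquad\text{and}\qquad\rho^k(\{L_k\le g_0/4\})\ge p .
\]
The next inequality is a statement about states, so it applies to both systems.

\begin{proposition}\label{prop:diss}
For every $p>0$ there are $\eta,c,C,\alpha_0>0$ with the following property. Let $F_k:=\varphi(L_k)+\eta U_k$, with $U_k$ from Lemma \ref{lem:U}. For $\alpha\ge\alpha_0$, every $p$-good state satisfies
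\[
\sum_k\int\A_k^{m^k}F_k\,d\rho^k\le-c\V+Ce^{-2\alpha\Gamma}.
\]
Moreover, $\F:=\sum_k\int F_k\,d\rho^k$ satisfies $c\V\le\F\le C\V$ for every state.
\end{proposition}

\begin{proof}
The last claim follows from $0\le\varphi(L_k)\le M|x|^2/2$ and Lemma \ref{lem:U}. For the first, fix $k$, translate so that $\theta_k^*=0$, and write $L=L_k$, $m=m^k$, $B=B_{R_0}^k$. Define
\[
\nu:=\varphi'(L)\rho^k,\qquad \ell:=\frac1{\nu(B)}\int L\,d\nu,\qquad \mathcal E:=e^{-2\alpha\Gamma}+\frac\V\alpha .
\]
The measure $\nu$ is concentrated on $B$, and $p\le\nu(B)\le1$. Also $\ell\le g_0/2$ and $\ell\le C\V$.

\textbf{Step 1: agents inside $B$.} Let $Z:=\int_Be^{-\alpha L}d\rho$ and $m^\circ:=Z^{-1}\int_B\theta e^{-\alpha L}d\rho$. Jensen's inequality gives
\begin{equation}\label{eq:Z}
Z\ge w\int e^{-\alpha L}d\nu\ge wp\,e^{-\alpha\ell}.
\end{equation}
The measure $\xi:=\rho|_B-w_k\nu$ is nonnegative. Its mass is at most $C\V$, because $1-\varphi'(L)\le4L/g_0$ and $\rho^l(B)\le2\V/R_0^2$ for $l\ne k$. Since $L$ is convex on $B$ and $\int(L-\ell)\,d\nu=0$,
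\[
Z\big(L(m^\circ)-\ell\big)\le w_k\int(L-\ell)\big(e^{-\alpha L}-e^{-\alpha\ell}\big)d\nu+\int(L-\ell)e^{-\alpha L}d\xi\le\frac{e^{-\alpha\ell}}{\alpha}\,\xi(B).
\]
Here we used that the first integrand is nonpositive and that $se^{-\alpha s}\le1/\alpha$. By \eqref{eq:Z},
\begin{equation}\label{eq:inside}
L(m^\circ)\le\ell+C\V/\alpha .
\end{equation}

\textbf{Step 2: agents outside $B$.} On $B^c$ we have $|\theta-m^\circ|\le2|\theta|$, so
\[
|m-m^\circ|\le\frac2Z\int_{B^c}|\theta|e^{-\alpha L}d\rho .
\]
Cluster $k$ contributes at most $e^{-\alpha g_0}\sqrt{2\V}$ to the integral. Now let $l\ne k$. If $|\theta-\theta_l^*|\le1/\alpha$, then $L(\theta)\ge\Gamma-C/\alpha$ and the integrand is at most $Ce^{-\alpha\Gamma}$. On the rest of $B^c$ it is at most $C\alpha|\theta-\theta_l^*|e^{-\alpha g_0}$. With \eqref{eq:Z} and $\ell\le g_0/2$, this gives
\[
|m-m^\circ|\le Ce^{-\alpha(\Gamma-\ell)}+C\alpha e^{-\alpha g_0/2}\sqrt\V .
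\]
If $\alpha\ell\le1$, the first term is at most $Ce^{-\alpha\Gamma}$. If $\alpha\ell>1$, then $1\le C\sqrt{\alpha\V}$; since $\Gamma-\ell\ge g_0/2$, the first term is then bounded by a multiple of the second. In both cases $|m-m^\circ|^2\le C\mathcal E$.

Put $\kappa:=\mu(2\lambda_2-dM\sigma_2^2)>0$. A nonnegative function with $M$-Lipschitz gradient satisfies $|\nabla L|^2\le2ML$. Taylor's formula, Young's inequality and \eqref{eq:inside} therefore give
\begin{equation}\label{eq:Lm}
L(m)\le\Big(1+\frac\kappa{2\lambda_1}\Big)L(m^\circ)+C|m-m^\circ|^2\le\Big(1+\frac\kappa{2\lambda_1}\Big)\ell+C\mathcal E .
\end{equation}

\textbf{Step 3: the generator.} Let $\theta\in B$. Since $m\in B$, strong convexity gives
\[
\nabla L(\theta)\cdot(m-\theta)\le L(m)-L(\theta)-\tfrac\mu2|\theta-m|^2,\qquad |\nabla L(\theta)|^2\ge2\mu L(\theta).
\]
As $\Delta L\le dM$, the noise bounds of Assumption \ref{as:3} imply $\A_k^mL\le\lambda_1(L(m)-L)-\kappa L$ on $B$. By concavity, $\A_k^m\varphi(L)\le\varphi'(L)\A_k^mL$ there. Integrating and using \eqref{eq:Lm}, we get
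\[
\int\A_k^m\varphi(L)\,d\rho^k\le\nu(B)\big[\lambda_1(L(m)-\ell)-\kappa\ell\big]\le-\frac{\kappa p}2\ell+C\mathcal E .
\]
Next, $|m|^2\le2L(m)/\mu\le C(\ell+\mathcal E)$, so Lemma \ref{lem:U} gives
\[
\int\A_k^mU_k\,d\rho^k\le-c\V_k+C'(\ell+\mathcal E).
\]
With $\eta:=\kappa p/(2C')$ the terms containing $\ell$ cancel. Summing over $k$ gives the bound $-c\eta\V+C\V/\alpha+Ce^{-2\alpha\Gamma}$, and the middle term is absorbed for large $\alpha$.
\end{proof}

\subsection{Upper and lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:acc}]
(a) Apply Proposition \ref{prop:conf} with $\delta=R_0/2$ and $Mr^2\le\min\{g(\delta/2),g_0/2\}$. There is $p>0$ such that, for large $\alpha$, the state is $p$-good at all times. Proposition \ref{prop:diss} gives $\F'\le-c\F+Ce^{-2\alpha\Gamma}$, and Gr\"onwall's inequality concludes.

(b) Let $k$ be as in the statement. We claim that for large $\alpha$ every state satisfies
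\begin{equation}\label{eq:bias}
|m^k-\theta_k^*|^2\ge ce^{-2\alpha\Gamma}-C\V .
\end{equation}
We may assume $\V\le e^{-2\alpha\Gamma}$. Let $G(\theta):=(\theta-\theta_k^*)e^{-\alpha L_k(\theta)}$. Since $L_k\ge0$, we have $|m^k-\theta_k^*|\ge|\int G\,d\rho|$ and $|\int G\,d\rho^k|\le\sqrt{2\V}$. For $l\ne k$, distinguishing whether or not $|\theta-\theta_l^*|\le1/\alpha$ gives
\[
|G(\theta)-G(\theta_l^*)|\le C\alpha e^{-\alpha\Gamma}|\theta-\theta_l^*|+C\alpha^2|\theta-\theta_l^*|^2 .
\]
Hence $|\int G\,d\rho^l-G(\theta_l^*)|\le C\alpha^2e^{-2\alpha\Gamma}$. In the sum $\sum_{l\ne k}w_lG(\theta_l^*)$, one term has norm at least $ce^{-\alpha\Gamma}$ and the others are $o(e^{-\alpha\Gamma})$. So $|m^k-\theta_k^*|\ge ce^{-\alpha\Gamma}-\sqrt{2\V}$ for large $\alpha$, which proves \eqref{eq:bias}.

For every cluster $j$, the bound $a\ge\sigma_1^2|\theta-m|^2$ and Young's inequality give
\[
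\A_j^m|\theta-\theta_j^*|^2\ge c|m-\theta_j^*|^2-C|\theta-\theta_j^*|^2 .
\]
Together with \eqref{eq:bias}, this yields $\frac d{dt}\E\V\ge-C\,\E\V+ce^{-2\alpha\Gamma}$. Integration over $[t-1,t]$ proves (b).
\end{proof}

\section{Large time behavior of the finite particle system}\label{sec:N}

In this section Assumptions \ref{as:1}, \ref{as:3} and \ref{as:4} hold. So does Assumption \ref{as:2}, by Proposition \ref{prop:range}. We show that a cluster loses its minimizer at rate at most $e^{-cN}$ and finds it at rate at least $e^{-C\alpha}$. Initial configurations are deterministic unless stated otherwise.

Let $c_*$ be the constant of Lemma \ref{lem:mom}. Put $\delta:=R_0/2$, and fix $r\in(0,\delta]$ with $2Mr^2\le\min\{c_*\delta^2,g_0\}$. By \eqref{eq:lap2},
\begin{equation}\label{eq:lead}
\rho(B_r^k)\ge e^{-\alpha c_*\delta^2/4}\quad\Longrightarrow\quad|m^k-\theta_k^*|\le\delta/\sqrt2 .
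\end{equation}

\subsection{Persistence near the minimizers}
Fix $k$ and define
\[
\tau_D:=\inf\{t\ge0:|m_t^k-\theta_k^*|\ge D\},\qquad H(t):=\prod_{i=1}^{N_k}\big(1+U_k(\theta_t^{k,i})\big).
\]

\begin{lemma}\label{lem:many}
Let $D,h,p_0>0$. The following statements hold for all $\alpha$ and $N$.
\begin{enumerate}
\item[(i)] There is $h'=h'(D,h)$ such that, if $H(0)\le e^{hN}$, then for each $t\ge0$
\[
\Prob\big(\tau_D\ge t,\ H(t)>e^{h'N}\big)\le e^{-N}.
\]
\item[(ii)] There are $p,c>0$, depending on $p_0$, such that, if $\rho_0^k(B_{r/2}^k)\ge p_0$, then
\[
\Prob\big(\rho_t^k(B_r^k)<p\text{ for some }t\in[0,1]\text{ with }t\le\tau_\delta\big)\le e^{-cN}.
\]
\item[(iii)] There are $p,c>0$, depending on $h$, such that, if $H(0)\le e^{hN}$, then
\[
\Prob\big(\rho_t^k(B_{r/2}^k)<p\text{ for some }t\in[1,2]\text{ with }t\le\tau_\delta\big)\le e^{-cN}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
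Suppose that $f>0$ and $(\partial_s+\A_k^m)f\le0$ whenever $|m-\theta_k^*|\le D$. Different agents have zero quadratic covariation. By It\^o's product rule, $\prod_if(s,\theta_s^{k,i})$ stopped at $\tau_D$ is therefore a nonnegative local supermartingale, hence a supermartingale.

(i) By Lemma \ref{lem:U} there is $C_D$ with $\A_k^mU_k\le-\gamma(U_k-C_D)$ for such $m$. For $s\in[0,t]$ take
\[
f(s,\cdot)=1+C_D+e^{-\gamma(t-s)}(U_k-C_D)\ge1 .
\]
Then $f(t,\cdot)=1+U_k$ and $f(0,\cdot)\le(1+C_D)(1+U_k)$. So $\E[H(t)\one_{\{\tau_D\ge t\}}]\le(1+C_D)^Ne^{hN}$, and Markov's inequality gives (i).

(ii) and (iii). Take $D=\delta$ and $f=1-\frac12e^{q(s-2)}\psi\in[\frac12,1]$ for $s\in[0,2]$, with $\psi,q$ from Lemma \ref{lem:bar}(b). In (ii) we use the constant radius $r$. In (iii), the bound on $H(0)$ and $U_k\ge c|x|^2$ give $R=R(h)\ge r$ with $\rho_0^k(B_R^k)\ge1/2$, and we use a radius that decreases from $2R$ to $r/2$.

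In both cases, $\psi(0,\theta_0^{k,i})\ge(3/4)^3$ for a fixed fraction of the agents. So the product starts below $e^{-2pN_k}$ for some $p>0$. At a time when fewer than $pN_k$ agents have $\psi>0$, the product is at least $2^{-pN_k}\ge e^{-pN_k}$. By the maximal inequality for supermartingales, this happens at a time $t\le\min\{2,\tau_\delta\}$ with probability at most $e^{-pN_k}\le e^{-pwN}$.
\end{proof}

Let $\mathcal S_k(h,p_0)$ be the set of configurations with $H\le e^{hN}$ and $\rho^k(B_{r/2}^k)\ge p_0$. It places no restriction on the other clusters.

\begin{proposition}\label{prop:stay}
For all $h,p_0>0$ there are $p,c_1,\alpha_0>0$ such that, for $\alpha\ge\alpha_0$ and any initial configuration in $\mathcal S_k(h,p_0)$,
\[
\Prob\big(\rho_t^k(B_r^k)<p\big)\le(3+2t)e^{-c_1N}\qquad\text{for all }t\ge0 .
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:many}(ii) once. For each integer $0\le n\le t$, apply (i) at time $n$ with $D=\delta$. On the event $\{\tau_\delta\ge n,\ H(n)\le e^{h'N}\}$, apply (iii), with $h'$ in place of $h$, to the process restarted at time $n$. Outside an event of probability $(3+2t)e^{-c_1N}$, we obtain $\rho_s^k(B_r^k)\ge p$ for all $s\le\min\{t,\tau_\delta\}$. For large $\alpha$, \eqref{eq:lead} then gives $|m_s^k-\theta_k^*|<\delta$ at $s=\min\{t,\tau_\delta\}$. Hence $\tau_\delta>t$, and the claim follows.
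\end{proof}

\subsection{Escape from a wrong consensus}\label{sec:escape}
In this subsection $d\ge2$, the losses have no common critical point, and
\[
4/w\le N\le\exp\big(\alpha\min\{1,c_*\delta^2/4\}\big).
\]
By \eqref{eq:lead} and \eqref{eq:lap2}, the upper bound on $N$ has two consequences.
\begin{enumerate}
\item[(P1)] If one agent, of any cluster, lies in $B_r^k$, then $|m^k-\theta_k^*|<\delta$.
\item[(P2)] If one agent lies in $B_R(0)$, then all $|m^l|$ are bounded by a constant $C(R)$.
\end{enumerate}
So we need to bring a single agent to $\theta_k^*$. The difficulty is that its noise may vanish. We first show that the weak attraction between clusters separates two agents of the same cluster.

\begin{lemma}\label{lem:sep}
For every $v>0$ there are $R',C,\alpha_0$ with the following property. If $\alpha\ge\alpha_0$ and $\V(0)\le v$, there is a stopping time $\zeta$ such that some agent stays in $\overline B_{R'}(0)$ during $[0,\zeta]$. With probability at least $1/2$, we have $\zeta\le1$, and at time $\zeta$ two agents of one cluster lie in $\overline B_{R'}(0)$ at distance at least $e^{-C\alpha}$ from each other.
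\end{lemma}

\begin{proof}
By Chebyshev's inequality there is $R=R(v)$ such that each cluster $j$ has two agents $X^j,Y^j$ starting in $B_R(0)$. Let $\bar L:=\max_j\sup_{B_{R+1}(0)}L_j$ and $\delta_0:=e^{-\alpha(\bar L+2)}$. Since the losses grow quadratically, we can choose $R'\ge R+2$ with
\begin{equation}\label{eq:far}
L_j(\theta)\ge\bar L+2+\log(|\theta|+R+1)\qquad\text{for all $j$ and all }|\theta|\ge R' .
\end{equation}
Let $\zeta$ be the first time at which, for some $j$, either $|X^j|\ge R+1$, or some agent of cluster $j$ lies in $\overline B_{R'}(0)$ at distance at least $\delta_0$ from $X^j$. Before $\zeta$, every agent of cluster $j$ is within $\delta_0$ of $X^j$ or outside $\overline B_{R'}(0)$. By continuity, $|X^j-Y^j|\le\delta_0$ up to time $\zeta$.

Let $a^j$ be the coefficient $a$ of the agent $X^j$. We claim that, for large $\alpha$,
\begin{equation}\label{eq:noise}
\sum_ja^j\ge c\,e^{2\alpha}\delta_0^2\qquad\text{before }\zeta .
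\end{equation}
Since there is no common critical point, compactness gives $\eta>0$ with the following property: if all mutual distances of the points $X^j\in B_{R+1}(0)$ are below $\eta$, then $|\nabla L_j(X^j)|\ge\eta$ for some $j$. In that case \eqref{eq:noise} holds, because $e^\alpha\delta_0\le1$.

Otherwise, choose $j,l$ maximizing $|X^l-X^j|\ge\eta$, and let $\mathbf e$ be the unit vector in the direction $X^l-X^j$. By maximality, $(X^n-X^j)\cdot\mathbf e\ge0$ for all $n$. Consider the sum of $e^{-\alpha L_j(\theta)}(\theta-X^j)\cdot\mathbf e$ over all agents $\theta$. The agent $X^l$ contributes at least $\eta e^{-\alpha\bar L}$. Each agent within $\delta_0$ of some $X^n$ contributes at least $-\delta_0$. By \eqref{eq:far}, so does each agent outside $\overline B_{R'}(0)$. The weights $e^{-\alpha L_j}$ sum to at most $N\le e^\alpha$, so
\[
|m^j-X^j|\ge\eta e^{-\alpha\bar L}/N-\delta_0\ge(\eta e^\alpha-1)\delta_0 .
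\]
This proves \eqref{eq:noise}.

The drifts of $X^j$ and $Y^j$ differ by at most $(\lambda_1+\lambda_2M)|X^j-Y^j|$. So, before $\zeta$, the process $\sum_j|X^j-Y^j|^2$ has drift at least $(ce^{2\alpha}-C)\delta_0^2$, and it is bounded by $K\delta_0^2$. Optional stopping gives $\E\zeta\le Ce^{-2\alpha}$. By (P2), the coefficients of $X^j$ are bounded before $\zeta$. Hence
\[
\E|X^j_\zeta-X^j_0|\le C\big(\E\zeta+\sqrt{\E\zeta}\big)\le Ce^{-\alpha}.
\]
For large $\alpha$, with probability at least $1/2$ we thus have $\zeta\le1$ and $|X_\zeta^j|<R+1$ for all $j$. On this event the second alternative in the definition of $\zeta$ occurs.
\end{proof}

Two separated agents of one cluster cannot both be close to their consensus point. So at least one of them diffuses at each time. We exploit this by prescribing two disjoint routes to the target.

\begin{lemma}\label{lem:pair}
Let $z\in\R^d$, $R\ge1$ and $r_1\in(0,1]$. There is $C$ with the following property. Let $\delta_0\in(0,\frac12]$, and let two agents $X,Y$ of one cluster start in $\overline B_R(z)$ with $|X_0-Y_0|\ge\delta_0$. With probability at least $\delta_0^C$, one of them hits $\overline B_{r_1}(z)$ by time $C\log(1/\delta_0)$, and both stay in $B_{R+1}(z)$ until then.
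\end{lemma}

\begin{proof}
Translate so that $z=0$. Set
\[
\kappa:=\frac{r_1}{8R},\qquad c_2:=\frac{\sigma_1^2\kappa^2}{128},\qquad T:=\frac1{c_2}\log\frac2{\delta_0^2},
\]
and let $E$ be the event in the statement, with time bound $T$.

\textbf{Step 1: removing the drifts.} By \eqref{eq:Lambda}, the drifts of $X$ and $Y$ on $[0,T]$ can be removed by a Girsanov transformation whose kernel has squared norm at most $2\Lambda^2$. Let $\Q$ be the new measure. Then $\E[(d\Q/d\Prob)^2]\le e^{2\Lambda^2T}$, so the Cauchy--Schwarz inequality gives
\[
\Prob(E)\ge e^{-2\Lambda^2T}\,\Q(E)^2 .
\]
It suffices to show $\Q(E)\ge\delta_0^C$.

We use Knight's theorem \cite[Chapter V, Theorems 1.9 and 1.10]{RY}. It states that continuous local martingales $M^i$ with $M_0^i=0$ and zero mutual brackets can be written, on an enlarged space, as $M_t^i=\beta^i(\langle M^i\rangle_t)$ with independent Brownian motions $\beta^i$. Apply it under $\Q$ to the $2d$ coordinates of $X$ and $Y$. We obtain independent $d$-dimensional Brownian motions $\beta^X,\beta^Y$ with
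\[
X_t=X_0+\beta^X(A^X_t),\qquad Y_t=Y_0+\beta^Y(A^Y_t)\qquad(t\le T),
\]
where $A^X,A^Y$ are the time integrals of the coefficients $a$ of the two agents. The agents share their consensus point, so
\begin{equation}\label{eq:clock}
\tfrac d{dt}(A^X+A^Y)\ge\tfrac12\sigma_1^2|X-Y|^2 .
\end{equation}

\textbf{Step 2: two routes.} Let $o:=(X_0+Y_0)/2$ and $\mathbf e:=(X_0-Y_0)/|X_0-Y_0|$. Since $d\ge2$, there is a unit vector $n_0\perp o$ with $n_0\cdot\mathbf e\ge0$. Put
\[
n:=n_0+\kappa\mathbf e,\qquad \ell(\theta):=n\cdot(\theta-o),\qquad z_\pm:=\pm r_1n/4 .
\]
Then $1\le|n|\le2$, $n\cdot\mathbf e\ge\kappa$ and $|n\cdot o|\le r_1/8$. Consequently
\[
\ell(X_0)=-\ell(Y_0)\ge\kappa\delta_0/2,\qquad\pm\ell(z_\pm)\ge r_1/8\ge\kappa/2,\qquad|z_\pm|\le r_1/2 .
\]
For $0\le s\le S:=1-\delta_0^2$, let $u(s):=\sqrt{\delta_0^2+s}$ and
\[
\gamma^X(s):=X_0+\frac{u(s)-\delta_0}{1-\delta_0}(z_+-X_0),\qquad
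\gamma^Y(s):=Y_0+\frac{u(s)-\delta_0}{1-\delta_0}(z_--Y_0).
\]
These paths lie in $\overline B_R(0)$. As $\ell$ is affine, $\ell(\gamma^X)\ge\kappa u/2$ and $\ell(\gamma^Y)\le-\kappa u/2$.

Let $G$ be the event that
\[
|X_0+\beta^X-\gamma^X|\le\kappa u/8\quad\text{and}\quad|Y_0+\beta^Y-\gamma^Y|\le\kappa u/8\qquad\text{on }[0,S].
\]
On $G$, as long as $A^X,A^Y\le S$, we have
\[
2|X-Y|\ge\ell(X)-\ell(Y)\ge\tfrac\kappa4\big(u(A^X)+u(A^Y)\big).
\]
By \eqref{eq:clock}, it follows that $\delta_0^2+A_t^X+A_t^Y\ge\delta_0^2e^{c_2t}$ during this period. Since $\delta_0^2+2S<2$, one of the two clocks reaches $S$ before time $T$. At that moment the corresponding agent is within $\kappa/8$ of $z_+$ or $z_-$, hence in $B_{r_1}(0)$. Until then both agents lie in $B_{R+1}(0)$. Thus $G\subset E$.

\textbf{Step 3: the probability of $G$.} We have $\int_0^S|(\gamma^X)'|^2ds\le C\log(1/\delta_0)$. The set of paths $\{\beta:|\beta|\le\kappa u/8\text{ on }[0,S]\}$ is symmetric. The Cameron--Martin formula and $\cosh\ge1$ therefore give
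\[
\Q\big(|X_0+\beta^X-\gamma^X|\le\kappa u/8\text{ on }[0,S]\big)\ge\delta_0^C\,\Q\big(|\beta^X|\le\kappa u/8\text{ on }[0,S]\big).
\]
The process $O_t:=\delta_0^{-1}e^{-t/2}\beta^X(\delta_0^2(e^t-1))$ starts at $0$ and has drift $-O_t/2$ and diffusion matrix $I$. The last event says that $|O_t|\le\kappa/8$ for $t\le2\log(1/\delta_0)$. By Lemma \ref{lem:bar}(c), it has probability at least $\delta_0^C$. The same bounds hold for $\beta^Y$, and independence gives $\Q(G)\ge\delta_0^C$.
\end{proof}

\begin{proposition}\label{prop:enter}
For every $v>0$ there are $h,p_0,C,\alpha_0$ with the following property. For $\alpha\ge\alpha_0$ and $N\ge C\alpha$ there is a deterministic $T\in[\alpha,C\alpha]$ such that, for each $k$ and each initial configuration with $\V(0)\le v$, the configuration at time $T$ belongs to $\mathcal S_k(h,p_0)$ with probability at least $e^{-C\alpha}$.
\end{proposition}

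\begin{proof}
Apply Lemma \ref{lem:sep}. At time $\zeta$, use the strong Markov property and Lemma \ref{lem:pair} with $z=\theta_k^*$ and $r_1=r/2$. With probability at least $e^{-C\alpha}$, some agent hits the closure of $B^k_{r/2}$ before time $T-1$, where $T$ is a fixed large multiple of $\alpha$, and until then a fixed ball always contains an agent.

While this agent stays in $B_r^k$, its coefficient $a$ is bounded, by (P2). By Lemma \ref{lem:bar}(c), it stays there until time $T$ with conditional probability at least $(3/4)^3e^{-qT}$. In view of (P1) and (P2), there are constants $D,C_1$ such that the event
\[
E:=\big\{|m_t^k-\theta_k^*|<D\text{ on }[0,T],\quad|m_t^k-\theta_k^*|<\delta\text{ on }[T-1,T]\big\}
\]
has probability at least $e^{-C_1\alpha}$.

The inequality of arithmetic and geometric means gives $H(0)\le(1+2v)^N$. Apply Lemma \ref{lem:many}(i) at times $T-1$ and $T$, and Lemma \ref{lem:many}(iii) to the process restarted at $T-1$. This gives $h,p_0,c>0$ such that
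\[
\Prob\big(E\text{ occurs and the configuration at time $T$ is not in }\mathcal S_k(h,p_0)\big)\le2e^{-N}+e^{-cN}.
\]
For $N\ge C\alpha$, the right-hand side is at most $\frac12e^{-C_1\alpha}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:N}}\label{sec:final}

\textbf{Step 1: a differential inequality.} Given $p>0$, let $\mathcal B_t$ be the event that $\rho_t^k(B_r^k)<p$ for some $k$. For large $\alpha$, the state is $p$-good outside $\mathcal B_t$, by \eqref{eq:lead} and the choice of $r$. For every state, Lemma \ref{lem:mom}(i) and the boundedness of $\nabla^2F_k$ give $\sum_k\int\A_k^{m^k}F_k\,d\rho^k\le C(1+\V)$. Proposition \ref{prop:diss} and Lemma \ref{lem:mom}(ii) now yield
\begin{equation}\label{eq:ode}
\frac d{dt}\E\F\le-c\,\E\F+Ce^{-2\alpha\Gamma}+Ce^{-ct}\,\E\V(0)+C\,\Prob(\mathcal B_t)^\beta .
\end{equation}
For random initial data, we first condition on the initial configuration and then apply Jensen's inequality to the last term.

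\textbf{Step 2: proof of (a).} We have $\E H(0)\le C^N$ and $\bar\rho^k(B^k_{r/2})>0$. By the inequalities of Markov and Hoeffding, there are $h,p_0$ such that the initial configuration lies in every $\mathcal S_k(h,p_0)$, except with probability $Ce^{-cN}$. Take $p$ from Proposition \ref{prop:stay}. Then $\Prob(\mathcal B_t)\le C(1+t)e^{-cN}$. If $t\le e^{cN/2}$ and $N\ge C\alpha$, the last term of \eqref{eq:ode} is at most $Ce^{-2\alpha\Gamma}$. Gr\"onwall's inequality gives \eqref{eq:Na}.

\textbf{Step 3: the time needed to find a minimizer.} Assume the hypotheses of (b). Let $W$ and $C_W$ be as in Lemma \ref{lem:mom}, and choose $v$ such that $W\le8C_W$ implies $\V\le v$. Take $h,p_0,T$ from Proposition \ref{prop:enter}, and call its probability bound $\pi:=e^{-C\alpha}$. For large $\alpha$ we have $\E W(T)\le W(0)/4+C_W$.

Fix $k$, let $f:=1+\pi W/(2C_W)$, and let $I$ be the indicator that the configuration at time $T$ is not in $\mathcal S_k(h,p_0)$. For every initial configuration,
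\[
\E[f(T)I]\le1-\pi\one_{\{W(0)\le8C_W\}}+\frac\pi2+\frac{\pi W(0)}{8C_W}
\le1-\frac\pi2+\frac{\pi W(0)}{4C_W}\le\Big(1-\frac\pi2\Big)f(0).
\]
Iterate this bound along the times $T,2T,\dots$ and put $\omega:=\pi/(2T)\ge e^{-C\alpha}$. The probability that $\mathcal S_k(h,p_0)$ has not been visited at one of these times by time $t$ is at most $C(1+\V(0))e^{-\omega t}$.

\textbf{Step 4: proof of (b).} Take $p,c_1$ from Proposition \ref{prop:stay} for the values $h,p_0$ of Step 3, and apply that proposition at the first such visit. Summing over $k$, we get
\[
\Prob(\mathcal B_t)\le C(1+\V(0))e^{-\omega t}+C(1+t)e^{-c_1N}.
\]
For $t>t_*:=e^{c_1N/2}$, apply this bound to the process restarted at $t-t_*$. Lemma \ref{lem:mom}(ii) gives $\E\V(t-t_*)\le C+C\V(0)e^{-\omega(t-t_*)}$ for large $\alpha$. Moreover, $\omega t_*\ge e^{c_1N/4}\ge c_1N/4$ if $N\ge C\alpha$. Hence, for all $t\ge0$,
\[
\Prob(\mathcal B_t)\le C(1+\V(0))e^{-\omega t}+Ce^{-c_1N/4}.
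\]
For $N\ge C\alpha$ it follows that $\Prob(\mathcal B_t)^\beta\le C(1+\V(0))e^{-\beta\omega t}+Ce^{-2\alpha\Gamma}$. Inserting this into \eqref{eq:ode} proves \eqref{eq:Nb}.

Finally, average \eqref{eq:Nb} over the initial data of (a). If $t\ge e^{cN}$ and $N/\alpha$ is large, the first term is at most $Ce^{-2\alpha\Gamma}$. So \eqref{eq:Na} extends to all times. \qed

\section{Conclusions}\label{sec:concl}

FedCBO does not need a consensus drift that dominates the gradient drift. The weight that one cluster gives to another limits the mean squared error to order $e^{-2\alpha\Gamma}$. The same interaction keeps the noise from vanishing, and this lets a finite system leave local minima.

Several questions remain. We do not know whether the all-time bound of Theorem \ref{thm:mf} holds when critical points accumulate at a minimizer. We also do not know whether the noise bounds of Assumption \ref{as:3}, which do not follow from \eqref{eq:old}, can be weakened to \eqref{eq:new}. We have not studied convergence to a stationary state, the optimal escape time, time discretization, or losses that vary within a cluster.

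\appendix

\section{Auxiliary Lemmas for a Single Agent}

\begin{lemma}[Lyapunov function]\label{lem:U}
Under Assumptions \ref{as:1} and \ref{as:2}, there are $c,C,\gamma>0$ and functions $U_k\in\mathcal C^2(\R^d)$ with bounded Hessians such that, for all $\theta,m\in\R^d$,
\[
c|x|^2\le U_k\le|x|^2,\qquad\A_k^mU_k\le-\gamma U_k+C|m-\theta_k^*|^2 .
\]
\end{lemma}

\begin{proof}
Write $s=|x|^2$ and $\A^*=\A_k^{\theta_k^*}$, so that $\A^*s=-D_k$. We have $|D_k|\le C_0s$ everywhere, and $D_k\ge c_0s$ for $s$ outside some interval $[s_0,s_1]\subset(0,\infty)$. Choose a smooth $\chi\ge0$ with compact support in $(0,\infty)$ and $\chi=1$ on $[s_0,s_1]$. Put $J:=(C_0+c_0)/(2\sigma_1^2)$ and $U_k:=\Phi(s)$, where
\[
\Phi(0)=0,\qquad\Phi'(s)=\exp\Big(-J\int_0^s\frac{\chi(u)}u\,du\Big).
\]
Then $0<\Phi'(\infty)\le\Phi'\le1$ and $s\Phi''=-J\chi\Phi'$. This gives the bounds on $U_k$ and on its Hessian. For $m=\theta_k^*$ we have $a\ge\sigma_1^2s$, so
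\[
\A^*U_k=-\Phi'D_k+2as\Phi''\le-\Phi'\,(D_k+2J\sigma_1^2\chi s)\le-c_0\Phi'(\infty)\,s .
\]
For general $m$, put $y=m-\theta_k^*$. Then
\[
\A_k^mU_k-\A^*U_k=\lambda_1y\cdot\nabla U_k+\tfrac12\sigma_1^2(|y|^2-2x\cdot y)\Delta U_k\le C(|x||y|+|y|^2),
\]
and Young's inequality concludes.
\end{proof}

\begin{lemma}[Barrier]\label{lem:bar}
Let $z\in\R^d$ and $r>0$. Let $\varrho\in\mathcal C^1([0,\infty))$ be nonincreasing with $\varrho=r$ on $[1,\infty)$, and put
\[
\psi(t,\theta):=\big(1-|\theta-z|^2/\varrho(t)^2\big)_+^3 .
\]
\begin{enumerate}
\item[(a)] For all $\Lambda,\bar a,\underline a>0$ there is $q>0$ such that
\[
\partial_t\psi+b\cdot\nabla\psi+\tfrac a2\Delta\psi\ge-q\psi
\]
at $(t,\theta)$ whenever $|b|\le\Lambda\sqrt a$, $a\le\bar a$, and at least one of the following holds: $\varrho'(t)=0$, $|\theta-z|\le r/2$, $a\ge\underline a$.
\item[(b)] Let Assumption \ref{as:1} hold, $z=\theta_k^*$ and $\delta>0$. Suppose that $\varrho$ is constant, or that $L_k$ has no critical point with $0<|x|\le2\delta$. Then there is $q>0$ with $(\partial_t+\A_k^m)\psi\ge-q\psi$ whenever $|m-\theta_k^*|\le\delta$.
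\item[(c)] Let an It\^o process start in $\overline B_{r/2}(z)$. Suppose that while it lies in $B_r(z)$, its drift $b$ and covariance $aI$ satisfy $|b|\le\Lambda\sqrt a$ and $a\le\bar a$. Then it stays in $B_r(z)$ up to time $T$ with probability at least $(3/4)^3e^{-qT}$, where $q=q(d,r,\Lambda,\bar a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $u=|\theta-z|^2/\varrho^2$, $v=1-u$, $s=a/\varrho^2$ and $\omega=|\varrho'|/\varrho$. Both sides vanish if $u\ge1$. If $u<1$, differentiation gives
\[
\partial_t\psi+b\cdot\nabla\psi+\tfrac a2\Delta\psi\ge3v\big[4su-2\Lambda v\sqrt{su}-dsv-2\omega uv\big].
\]
By Young's inequality,
\[
2\Lambda v\sqrt{su}\le su+\Lambda^2v^2,\qquad dsv=dsuv+dsv^2\le su+(d^2/4+d)sv^2 .
\]
The term $2\omega uv$ vanishes if $\varrho'=0$. It is at most $\omega v^2$ if $|\theta-z|\le r/2$, since then $u\le1/4$. It is at most $su+\omega^2\varrho(0)^2v^2/\underline a$ if $a\ge\underline a$. As $s\le\bar a/r^2$ and $\omega$ is bounded, the bracket is at least $-qv^2/3$ for some $q$.

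(b) The coefficient $a$ is bounded on $B^k_{\varrho(0)}$, and \eqref{eq:Lambda} holds. This suffices if $\varrho$ is constant. Otherwise, note that $a\ge\sigma_1^2\delta^2$ for $|x|\ge2\delta$. On the compact set $\{r/2\le|x|\le2\delta\}$, we have $a\ge\sigma_2^2|\nabla L_k|^2\ge c>0$. So (a) applies everywhere.

(c) Take $\varrho\equiv r$. By (a), $e^{qt}\psi$, evaluated along the process and stopped at its exit from $B_r(z)$, is a submartingale. It starts at a value at least $(3/4)^3$, vanishes at the exit time, and is at most $e^{qT}$ on $[0,T]$.
\end{proof}

\section{Moment Estimates for the Particle System}

\begin{lemma}\label{lem:mom}
Let Assumptions \ref{as:1}, \ref{as:3} and \ref{as:4} hold, and put $W:=\sum_k\int L_k\,d\rho^k$.
\begin{enumerate}
\item[(i)] There is $c_*>0$ with $L_k\ge c_*|x|^2$. In particular, $2c_*\V\le W\le M\V$. Every state satisfies $|m^k-\theta_k^*|^2\le C(1+\V)$ and, for every Borel set $S$ with $\rho(S)>0$,
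\begin{equation}\label{eq:lap2}
c_*|m^k-\theta_k^*|^2\le\sup_SL_k+\frac1\alpha\log\frac1{\rho(S)} .
\end{equation}
\item[(ii)] There are $c,C,C_W>0$ and $\beta\in(0,1)$ such that, for the particle system with deterministic initial data, every $t\ge0$ and every event $E$,
\[
\E W(t)\le e^{-ct}W(0)+C_W,\qquad\E\big[(1+\V(t))\one_E\big]\le Ce^{-ct}\V(0)+C\,\Prob(E)^\beta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $k$ and write $L=L_k$, $m=m^k$. A segment meets the ball of Assumption \ref{as:4} in a set of bounded length. Taylor's formula therefore gives $C_0$ such that
\begin{equation}\label{eq:cvx}
L(\theta')\ge L(\theta)+\nabla L(\theta)\cdot(\theta'-\theta)+\tfrac\mu2|\theta'-\theta|^2-C_0|\theta'-\theta|\qquad\text{for all }\theta,\theta' .
\end{equation}

(i) Taking $\theta=\theta_k^*$ in \eqref{eq:cvx} shows that $L\ge c_*|x|^2$ for large $|x|$. Assumptions \ref{as:3} and \ref{as:1} give the same bound for small and intermediate $|x|$.

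Let $Z:=\int e^{-\alpha L}d\rho$ and $\hat\rho:=Z^{-1}e^{-\alpha L}\rho$. The relative entropy of $\hat\rho$ with respect to $\rho$ is nonnegative, so
\[
c_*|m-\theta_k^*|^2\le\int L\,d\hat\rho\le-\frac1\alpha\log Z .
\]
Restricting the integral $Z$ to $S$ gives \eqref{eq:lap2}. Using instead $\rho\ge w\rho^k$ and Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
\int L\,d\hat\rho\le\int L\,d\rho^k+\log(1/w),
\end{equation}
and hence $|m-\theta_k^*|^2\le C(1+\V)$.

(ii) We use \eqref{eq:cvx} three times. Taking $\theta=m$, integrating $\theta'$ against $\hat\rho$ and using \eqref{eq:gibbs}, we get $L(m)\le\int L\,d\rho^k+C$. Taking $\theta'=\theta_k^*$, we get $2\mu L\le(|\nabla L|+C_0)^2$. Taking $\theta'=m$, we get
\begin{align*}
\A_k^mL\le{}&\lambda_1(L(m)-L)-\tfrac12(\mu\lambda_1-dM\sigma_1^2)|\theta-m|^2+\lambda_1C_0|\theta-m|\\
&-\tfrac12(2\lambda_2-dM\sigma_2^2)|\nabla L|^2\\
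\le{}&\lambda_1(L(m)-L)-cL+C .
\end{align*}
Integrating against $\rho^k$ and summing over $k$, we see that the drift of $W$ is at most $-cW+C$. This proves the first estimate.

The rate of the quadratic variation of $W$ is at most $\sum_k(\int a\,d\rho^k)(\int|\nabla L_k|^2d\rho^k)$, which is at most $C(1+W)^2$ by (i). So for a small fixed $\eta>0$, the drift of $(1+W)^{1+\eta}$ is at most
\[
(1+\eta)(1+W)^\eta\big[-cW+C+C\eta(1+W)\big]\le-c'(1+W)^{1+\eta}+C' .
\]
By localization, $\E(1+W(t))^{1+\eta}\le e^{-c't}(1+W(0))^{1+\eta}+C$. H\"older's inequality gives the second estimate, with $\beta=\eta/(1+\eta)$.
\end{proof}

\end{document}
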